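\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{openq}{Open Question}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\repair}{\textsc{CoverAndRepair}}
\newcommand{\sample}{\textsc{SampleAndSplit}}

\title{Proportional Fairness in Non-Centroid Clustering\\ without a Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-centroid clustering, $n$ agents are split into $k$ clusters, and each agent's loss depends on who shares her cluster. The motivating application is federated learning, where this loss is the error of the model that the cluster trains. Known approximations of the core, however, need losses built from a metric, and for the average distance they stay above $2$ even against very large coalitions.

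We show that the metric can be replaced by stability in the sense of learning theory, and that the core can then be approximated arbitrarily well against large coalitions. If a loss changes little when one agent leaves or when a cluster is randomly subsampled, then some $k$-clustering admits no coalition of at least $O_\e(\log k)\cdot n/k$ agents who all gain more than $\e$, provided $n/k$ is at least logarithmic in $k$. This covers the actual error of strongly convex training in any dimension, and of any learning algorithm that samples a bounded number of participants. For the metric average loss, it improves the factor to $1+\e$. We also obtain a factor $e+\e$ against coalitions of size $O_\e(n/k)$ for the average of completely arbitrary dissimilarities. Without a metric, some enlargement of the coalitions is unavoidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many clustering problems ask only for a partition of the data. In clustered federated learning~\cite{SMS21}, the data points are agents who own datasets, and each cluster trains a model on the data of its members. No one chooses a center for a cluster. The membership determines the model, and the model determines how well each member is served.

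Caragiannis, Micha, and Shah~\cite{CMS24} brought proportional fairness~\cite{CFLM19} to this \emph{non-centroid} setting. With $n$ agents and $k$ clusters, a group of $n/k$ agents has a claim to a cluster of its own. A clustering is in the \emph{core} if no such group can make all its members better off by leaving. They showed that arbitrary losses admit no finite approximation of the core, and they gave approximations when an agent's loss is her average or maximum distance to her cluster in a metric space. They also studied a bicriteria version, in which a deviating group needs $\delta\cdot n/k$ members. We call $\delta$ the \emph{slack}. For the average loss, their \textsc{GreedyCapture} algorithm achieves the factor $2\delta/(\delta-1)$ with slack $\delta>1$.

These guarantees are still some way from the application. The error of a trained model is not an average of pairwise distances: two partners with opposite biases can be harmful separately and helpful together. Even pairwise proxies, such as the KL divergence or the error of one agent's model on another's data, need not be symmetric or satisfy the triangle inequality. Moreover, a factor above $2$ allows a large group to halve the loss of every member by leaving. This leads to our question.

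\begin{quote}
\emph{Does proportional fairness in non-centroid clustering depend on geometry? Can we leave every large group with almost nothing to gain, as measured by the model it would actually learn?}
\end{quote}

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, holds for arbitrary losses and is stated in terms of two parameters. The \emph{stability} $\beta$ is the least number such that one agent leaving a cluster $T$ changes any other member's loss by at most $\beta/|T|$. The \emph{sampling gap} $r_m$ bounds the expected increase in loss when a cluster is replaced by a random subset of at least $m$ of its members. We prove that, with slack $O(\e^{-2}\log(k/\e))$, some clustering lets no coalition improve all its members by more than
\[
\e\beta+r_{n/k}.
\]
There is no dependence on a dimension or on a number of agent types. Table~\ref{tab:summary} lists the consequences. To our knowledge, they are the first guarantees in the model of~\cite{CMS24} for the loss of the trained model, and the first with a factor below $2$ for the average loss in general metrics.

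\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Loss functions} & \textbf{Approximation} & \textbf{Slack} & \textbf{Source}\\\hline\hline
Average, metric & factor $2\delta/(\delta-1)$ & $\delta>1$ & \cite{CMS24}\\\hline\hline
Average, metric & factor $1+\e$ & $O(\e^{-4}\log(k/\e))$ & Cor.~\ref{cor:metric}\\\hline
Strongly convex training & additive $\e$ & $O(\e^{-2}\log(k/\e))$ & Cor.~\ref{cor:convex}\\\hline
Any learner, $q$ participants & additive $\e$ & $O(q^2\e^{-2}\log(qk/\e))$ & Cor.~\ref{cor:any}\\\hline
Average, any dissimilarities & factor $e^{1+\e}$ & $O(\e^{-1}\log(2/\e))$ & Thm.~\ref{thm:constant}\\\hline
\end{tabular}
\caption{Core guarantees. The learning losses are normalized. The rows with $\log k$ assume that $n/k$ is at least of the order of the slack; Section~\ref{sec:exact} treats all $n$.}
\label{tab:summary}
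\end{table}

Our second result, Theorem~\ref{thm:constant}, has slack independent of $n$ and $k$ and makes no assumption about sampling. Suppose that shrinking a cluster by a factor $t$ multiplies the loss of a remaining member by at most $t^\gamma$. Then every factor above $e^\gamma$ is achievable with constant slack. The average loss has $\gamma=1$ for all nonnegative dissimilarities. We show that the exponential dependence on $\gamma$ is necessary, and that for non-metric dissimilarities no finite factor is possible with slack below $3/2$.

Both results are existential, and we have not optimized their constants. We do not know whether the factor $\log k$ in the first is necessary.

\subsection{Related Work}

The closest work is that of Caragiannis et al.~\cite{CMS24}. Since then, Bredereck et al.~\cite{BDKP25} have shown that the core can be empty for the metric maximum loss, and Cookson et al.~\cite{CSY25} have approximated the core for sums of a metric maximum loss and a centroid loss. For arbitrary losses, the known positive results~\cite{CMS24,CSY25} concern the weaker axiom of fully justified representation.

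Jiang et al.~\cite{JMW20} proved that committee selection with any monotone preferences admits a stable outcome with constant slack. Their theorem directly handles losses that never increase when agents leave a cluster, such as the maximum loss. It is the first step of our Theorem~\ref{thm:constant}. The new difficulty is that an agent who leaves can hurt those who stay. We control this effect with a logarithmic potential, in the spirit of those used for cost sharing~\cite{ADK+08,Alb09}.

Theorem~\ref{thm:main} rounds a fractional solution given by Scarf's lemma~\cite{Sca67,AF03}. This general strategy has been used for matching with couples~\cite{NV18}, and by Cookson, Deltl, and Oh~\cite{CDO26} for centroid clustering, where the rounding uses the metric and loses a factor of $2$. It also underlies the theory of approximate cores of large games~\cite{Woo83,KW03}, which includes the idea of setting aside a few exceptional players. That theory relies on having many players of each (approximate) type, and it does not limit the number of coalitions. Here all agents may be different, and only $k$ clusters are available.

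In federated learning, Chaudhury et al.~\cite{CLK+22} study the core when a principal selects the model. Donahue and Kleinberg~\cite{DK21} study stable partitions in a statistical model where agents are distinguished by their sample sizes, and Hasan~\cite{Has26} studies coalition formation with transfers. Our parameter $\beta$ is the uniform stability of Bousquet and Elisseeff~\cite{BE02}, with agents in place of training examples.

\section{Model}\label{sec:model}

Let $N$ be a set of $n$ agents and let $k\ge2$. Agent $i$ has a loss $\ell_i(S)\in\mathbb R_{\ge0}$ for every $S\subseteq N$ that contains her. A \emph{$k$-clustering} $C$ is a partition of $N$ into at most $k$ parts, and $C(i)$ is the part containing $i$.

\begin{definition}[Core with slack]
A $k$-clustering $C$ is in the \emph{$(\alpha,\delta)$-core} if every $S\subseteq N$ with $|S|\ge\delta n/k$ has a member $i$ with $\ell_i(C(i))\le\alpha\,\ell_i(S)$. It is in the \emph{additive $(a,\delta)$-core} if every such $S$ has a member $i$ with $\ell_i(C(i))\le\ell_i(S)+a$.
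\end{definition}

\paragraph{Loss functions.} \emph{Dissimilarities} are numbers $w(i,j)\ge0$ with $w(i,i)=0$. They define the \emph{average loss} $\ell_i(S)=\frac1{|S|}\sum_{j\in S}w(i,j)$, which we call \emph{metric} if $w$ is symmetric and satisfies the triangle inequality. For general losses we use three notions.

\begin{itemize}
\item \emph{Stability.} For $S\subseteq N$, let $\beta(S)$ be the maximum of $|T|\cdot|\ell_i(T)-\ell_i(T\setminus\{j\})|$ over $T\subseteq S$ and distinct $i,j\in T$. Let $\beta=\beta(N)$.
\item \emph{Sampling gap.} For $|S|\ge m>0$, let $r_m(S)$ be the maximum of $\E[\ell_i(T)]-\ell_i(S)$ over $i\in S$ and integers $t\in[m,|S|]$, where $T$ is a uniformly random $t$-subset of $S$ containing $i$. Let $r_m$ be the maximum of $r_m(S)$ over all such $S$, or $0$ if there are none.
\item \emph{Sensitivity.} For $\gamma\ge0$, the losses are \emph{$\gamma$-sensitive} if $\ell_i(T)\le(|S|/|T|)^\gamma\,\ell_i(S)$ whenever $i\in T\subseteq S$.
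\end{itemize}

The average loss is $1$-sensitive, because removing agents cannot increase a sum of dissimilarities. Likewise, the $p$-mean of dissimilarities is $(1/p)$-sensitive. Sums of $\gamma$-sensitive losses are $\gamma$-sensitive, so one may also add a penalty such as $1/\sqrt{|S|}$ to the average loss. Finally, for $i\in T\subseteq S$, removing agents one at a time gives
\begin{equation}\label{eq:exp}
\ell_i(T)\le\ell_i(S)+\beta\ln(|S|/|T|).
\end{equation}
Hence the losses $e^{\ell_i}$ are always $\beta$-sensitive.

\section{Core with Constant Slack}\label{sec:constant}

We start with two limits on what can be achieved. The first shows that slack alone does not help, even if it is proportional to $k$. Like the impossibility result of~\cite{CMS24}, it is built on a cycle of length three.

\begin{theorem}\label{thm:lb1}
Let $b>0$ and let $n$ be divisible by $3$. There are losses with $\beta\le b$ such that, under every partition of $N$, some $2n/3$ agents can each lower their loss by at least $b/9$ by forming a cluster. Hence, for $\gamma$-sensitive losses with $\gamma>0$, the $(\alpha,2k/3)$-core can be empty for every $\alpha<e^{\gamma/9}$.
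\end{theorem}

\begin{proof}
Split $N$ into equal groups $N_0,N_1,N_2$, with indices taken modulo $3$. For $S\subseteq N$, let $y_j=3|S\cap N_j|/n$ and $P_j(S)=y_j+y_{j+1}-y_{j+2}$. For $i\in N_j$, define
\[
u_i(S)=\max\{P_j(S)+\tfrac13,\;P_{j-1}(S)\}
\qquad\text{and}\qquad
\ell_i(S)=\tfrac b3\left(\tfrac73-u_i(S)\right)\ge0 .
\]
Removing an agent changes each $P_j$ by $3/n$, so $\beta\le b$. In the coalition $N_j\cup N_{j+1}$, the members of $N_j$ have $u_i=7/3$ and the members of $N_{j+1}$ have $u_i=2$.

Suppose that each of these three coalitions has a member whose $u_i$ would rise by less than $1/3$. Since $P_j\le2$ always, for each $j$ there is then a cluster $D$ with
\begin{equation}\label{eq:heavy}
P_j(D)>\tfrac53\qquad\text{or}\qquad P_{j+1}(D)>\tfrac43 .
\end{equation}
Call $D$ \emph{heavy} if $P_j(D)>4/3$ for some $j$. This $j$ is unique, because $P_j+P_{j+1}=2y_{j+1}\le2$. As $|D|\ge P_j(D)\,n/3$, at most two clusters are heavy. So one heavy cluster satisfies~\eqref{eq:heavy} for two values of $j$, and another satisfies it for the third. Together they have more than $(5/3+4/3)\,n/3=n$ agents, a contradiction.

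For the last claim, take $b=\gamma$ and use the losses $e^{\ell_i}$.
\end{proof}

The second limit shows that, without a metric, slack is needed even for the average loss.

\begin{theorem}\label{thm:lb2}
For every $\delta<3/2$ and every finite $\alpha\ge1$, there is an instance with the average loss whose $(\alpha,\delta)$-core is empty.
\end{theorem}

\begin{proof}
Take $z$ disjoint copies of $\mathbb Z_h$, where $h=2a+1$ and $a\ge2$. Let $n=zh$ and $k=3z-1$. For large $a$ and $z$ we have $a\ge\delta n/k$. Fix $M>\alpha n$. Within a copy, set $w(j,j+d)=1$ and $w(j,j-d)=M^d$ for $1\le d\le a-1$. All other pairs of distinct agents have dissimilarity $M^a$.

Let $C$ be in the $(\alpha,\delta)$-core, and consider $I_j=\{j,\dots,j+a-1\}$ in one copy. Agent $g=j+d$ has loss at most $M^d$ for $I_j$. If $C(g)$ contains anyone outside $\{j,\dots,g+a-1\}$, her loss under $C$ is at least $M^{d+1}/n>\alpha M^d$. So some $g\in I_j$ has $C(g)\subseteq\{j,\dots,g+a-1\}$. We say that this cluster \emph{guards} $I_j$.

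No cluster guards both $I_j$ and $I_{j+a}$. To see this, take $j=0$ and suppose that a cluster does so through $g\in[0,a-1]$ and $g'\in[a,2a-1]$. Since it contains both agents, $g'\le g+a-1$ and $g+h\le g'+a-1$. This gives $h\le2a-2$, which is false.

The pairs $\{j,j+a\}$ form a cycle of odd length $h$, so two clusters cannot guard all the sets $I_j$. Every copy therefore contains at least three clusters, which is impossible because $3z>k$.
\end{proof}

\paragraph{The algorithm.} We use the following theorem on committee selection.

\begin{lemma}[Jiang et al.~\cite{JMW20}, Theorem 1]\label{lem:jmw}
Consider finitely many candidates with nonnegative weights, and $n$ voters. Each voter has a weak order over sets of candidates in which a set is never worse than its subsets. For every $B>0$, there is a set $W$ of total weight at most $B$ such that any set of total weight $B'>0$ is strictly preferred to $W$ by fewer than $32nB'/B$ voters.
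\end{lemma}

\repair{} (Algorithm~\ref{alg:repair}) treats the large coalitions as candidates. The lemma gives a few overlapping coalitions, and each agent joins her favorite. A coalition may keep only a small part of its members, whose losses can then be far higher than promised. The algorithm repairs this by letting coalitions deviate, opening a new cluster each time. The point of the analysis is that only $O(n/s)$ deviations can occur.

\begin{algorithm}[t]
\caption{\repair}\label{alg:repair}
\KwIn{Losses $\ell_i$, size threshold $s\le n$, factor $\alpha$, budget $B$}
Let the candidates be the sets $S\subseteq N$ with $|S|\ge s$, where $S$ has weight $|S|$\;
Let agent $i$ evaluate a family by her least loss for a set in it containing her ($\infty$ if none)\;
$W\gets$ the family given by Lemma~\ref{lem:jmw}, with $N$ added\;
Assign each agent to a set of least loss among those in $W$ that contain her\;
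$C\gets$ the resulting partition\;
\While{some $S$ with $|S|\ge s$ has $\alpha\,\ell_i(S)<\ell_i(C(i))$ for all $i\in S$}{
Remove the members of $S$ from their clusters and add the cluster $S$ to $C$\;
}
\Return $C$\;
\end{algorithm}

\begin{theorem}\label{thm:constant}
Let the losses be $\gamma$-sensitive, let $\e>0$, and put $K=65+64\gamma/\e$. Then the $(e^{\gamma+\e},\delta)$-core is non-empty for $\delta=K+(2\gamma/\e)\ln K$.
\end{theorem}

\begin{proof}
Let $s=\delta n/k$. We may assume $s\le n$. Run \repair{} with $\alpha=e^{\gamma+\e}$ and $B=32n/\theta$, where $\theta=\e/(2\gamma+2\e)$. Then $\sum_{S\in W}|S|\le B+n=Kn$, so there are at most $Kn/s$ initial clusters. Let $b_i=\min\{\ell_i(S):i\in S\in W\}$. By Lemma~\ref{lem:jmw},
\begin{equation}\label{eq:few}
|\{i\in S:\ell_i(S)<b_i\}|<\theta|S|\qquad\text{whenever }|S|\ge s .
\end{equation}

We maintain numbers $\phi_i\ge0$ with $\ell_i(C(i))\le e^{\phi_i}b_i$. Let $C_t$ range over the non-empty initial clusters, and let $S_t\supseteq C_t$ be the corresponding sets of $W$. By sensitivity, we can start with $\phi_i=\gamma\ln(|S_t|/|C_t|)$ for $i\in C_t$. Concavity of the logarithm gives
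\[
\sum_i\phi_i=\gamma n\sum_t\frac{|C_t|}{n}\ln\frac{|S_t|}{|C_t|}\le\gamma n\ln K .
\]

When a coalition $S$ deviates, we update the numbers as follows.
\begin{enumerate}
\item If $i\in S$ and $\ell_i(S)\ge b_i$, then $\alpha b_i\le\alpha\,\ell_i(S)<e^{\phi_i}b_i$. Thus $\phi_i>\ln\alpha$, and we can subtract $\ln\alpha=\gamma+\e$ from $\phi_i$. By~\eqref{eq:few}, there are at least $(1-\theta)|S|$ such agents.
\item The other members of $S$ also improve, and we leave their numbers unchanged.
\item If a cluster loses $a$ agents and keeps $a'>0$, we add $\gamma\ln(1+a/a')$ to $\phi_i$ for each agent who stays. This suffices by sensitivity, and it adds at most $\gamma a$ in total. Over all clusters, the increase is at most $\gamma|S|$.
\end{enumerate}
So $\sum_i\phi_i$ falls by at least $(1-\theta)(\gamma+\e)|S|-\gamma|S|=\e|S|/2\ge\e s/2$. The loop therefore runs at most $2\gamma n\ln K/(\e s)$ times, and each run adds at most one cluster. The output has at most $\delta n/s=k$ clusters, and no coalition of size at least $s$ deviates from it.
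\end{proof}

By Theorems~\ref{thm:lb1} and~\ref{thm:constant}, the best factor for $\gamma$-sensitive losses with constant slack is $e^{\Theta(\gamma)}$. Through~\eqref{eq:exp}, they also show that the best additive error obtainable from stability alone is $\Theta(\beta)$. The next section shows that a small sampling gap removes this barrier.

\section{Near-Exact Core}\label{sec:exact}

For $L\ge1$, write
\[
\delta_L=5L\cdot\max\{1,\,kL/n\}.
\]
Thus $\delta_L=5L$ as soon as $n/k\ge L$.

\subsection{Arbitrary Loss Functions}

The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1\ge10$ with the following property. Let $\e\in(0,1]$, $L=\lceil c_1\e^{-2}\ln(2k/\e)\rceil$, and $m=\max\{n/k,L\}$. For arbitrary losses, the additive $(\e\beta+r_m,\delta_L)$-core is non-empty.
\end{theorem}

The proof starts from a fractional partition given by the hypergraph form of Scarf's lemma.

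\begin{lemma}[Aharoni and Fleiner~\cite{AF03}]\label{lem:scarf}
Let $\mathcal H$ be a family of non-empty subsets of $N$, and let each $i\in N$ have a linear order $\succeq_i$ on the sets in $\mathcal H$ containing her. There are weights $x_S\ge0$ with $\sum_{S\ni i}x_S\le1$ for every $i$, such that every $S\in\mathcal H$ has a member $i$ with $\sum_{T\ni i,\;T\succeq_iS}x_T=1$.
\end{lemma}

This fractional partition may use far more than $k$ coalitions, and they overlap. \sample{} (Algorithm~\ref{alg:sample}) samples copies of them so that a typical agent lies in about $L$ copies. Each agent then joins a \emph{uniformly random} copy containing her. Letting her choose her favorite would bias the composition of the clusters. With the random choice, each cluster is close to a uniform sample of its coalition, so it offers nearly the same losses.

\begin{algorithm}[t]
\caption{\sample}\label{alg:sample}
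\KwIn{Losses $\ell_i$, parameters $\e$, $L$, $m$}
Call $S\subseteq N$ \emph{large} if $|S|\ge4Lm$\;
For large $S$ and $i\in S$, set $\lambda_i(S)\gets\ell_i(S)+r_m(S)+\e\beta(S)$\;
$\mathcal H\gets$ the large sets and the singletons\;
Let agent $i$ prefer large sets with lower $\lambda_i$, breaking ties arbitrarily, and rank $\{i\}$ last\;
$x\gets$ the weights given by Lemma~\ref{lem:scarf}\;
Independently for each $S\in\mathcal H$, create $Z_S\sim\mathrm{Poisson}(Lx_S)$ copies of $S$\;
Independently, each agent picks a uniformly random copy containing her, if there is one\;
For each copy of a large set, form a cluster of the agents who picked it\;
Put all remaining agents in one further cluster, and return the partition\;
\end{algorithm}

We need two standard consequences of stability.

\begin{lemma}\label{lem:stable}
Let $i\in S\subseteq N$.
\begin{enumerate}
\item[(a)] If $A,B\subseteq S$ both contain $i$, then $|\ell_i(A)-\ell_i(B)|\le\beta(S)\,|A\triangle B|/|A\cap B|$.
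\item[(b)] If $T$ is a uniformly random $t$-subset of $S$ containing $i$, then for all $u>0$,
\[
\Pr\bigl[\ell_i(T)>\E[\ell_i(T)]+u\beta(S)\bigr]\le e^{-u^2t/8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), build $A$ and $B$ from $A\cap B$ one agent at a time. Each step changes the loss by at most $\beta(S)/|A\cap B|$.

For (b), we may assume $\beta(S)>0$. Exchanging one member of $T\setminus\{i\}$ for another agent of $S$ changes $\ell_i(T)$ by at most $2\beta(S)/t$. Reveal the members of $T\setminus\{i\}$ one at a time. If the next member could be $j$ or $j'$, transposing $j$ and $j'$ couples the two conditional distributions so that the sets differ by at most one exchange. The Doob martingale of $\ell_i(T)$ thus has fewer than $t$ increments, each at most $2\beta(S)/t$ in absolute value. Azuma's inequality gives the bound.
\end{proof}

The next lemma contains the main argument. Its error term depends only on the coalition in question, which will matter for the metric case.

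\begin{lemma}\label{lem:round}
There is an absolute constant $c\ge3$ with the following property. Let $\e,\eta\in(0,1/2]$, $L=\lceil c\,\e^{-2}\ln(1/(\e\eta))\rceil$, and $m=\max\{n/k,L\}$. There are a $k$-clustering $C$ and a set $X$ of at most $\eta n$ agents such that every $S\subseteq N\setminus X$ with $|S|\ge4Lm$ has a member $i$ with
\[
\ell_i(C(i))\le\ell_i(S)+r_m(S)+\e\beta(S).
\]
\end{lemma}

\begin{proof}
Let $C$ be the output of \sample. Since agent $i$ ranks $\{i\}$ last, Lemma~\ref{lem:scarf} applied to this singleton gives $\sum_{S\ni i}x_S=1$. So the number $M_i=\sum_{S\ni i}Z_S$ of copies containing $i$ is Poisson with mean $L$.

Let $X$ consist of the agents $i$ such that either $M_i=0$, or $i$ picks a copy of a large set $T$ and $\ell_i(C(i))>\lambda_i(T)$.

\emph{Step 1: the guarantee outside $X$.} Let $S\subseteq N\setminus X$ be large, and let $i\in S$ be the member given by Lemma~\ref{lem:scarf}. Every $T\ni i$ with $x_T>0$ has $T\succeq_iS$, so it is large and $\lambda_i(T)\le\lambda_i(S)$. As $i\notin X$, she picks a copy of such a set $T$, and $\ell_i(C(i))\le\lambda_i(T)\le\lambda_i(S)$. This is the required inequality.

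\emph{Step 2: reduction to one copy.} We now bound $\Pr[i\in X]$ for a fixed agent $i$. Call a copy of a large set $S\ni i$ \emph{bad} if the set $A$ consisting of $i$ and all other agents who pick this copy has $\ell_i(A)>\lambda_i(S)$. If $i\in X$, then $M_i=0$ or some copy is bad.

Given the vector $Z$, all copies of $S$ are bad with the same probability $f_S(Z)$. For independent Poisson variables,
\[
\E[Z_S\,f_S(Z)]=Lx_S\,\E[f_S(Z+\mathbf 1_S)],
\]
where $\mathbf 1_S$ adds one copy of $S$. Write $\pi_S=\E[f_S(Z+\mathbf 1_S)]$. Then
\begin{equation}\label{eq:palm}
\Pr[i\in X]\le e^{-L}+L\sum_{\text{large }S\ni i}x_S\,\pi_S .
\end{equation}

\emph{Step 3: one copy is rarely bad.} Fix a large $S\ni i$. For $j\in S\setminus\{i\}$, let $p_j=1/(1+M_j)$, and let $U_j$ be uniform on $[0,1]$, independently of each other and of $Z$. Define
\[
A=\{i\}\cup\{j:U_j\le p_j\}\qquad\text{and}\qquad B=\{i\}\cup\{j:U_j\le1/L\}.
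\]
Then $\pi_S=\Pr[\ell_i(A)>\lambda_i(S)]$. Put
\[
\mu=\frac{|S|-1}{L}\ge3m\ge3L,\qquad \zeta=\frac{\e}{32},\qquad \psi=e^{-\zeta^2L/48}.
\]
We take $c$ large enough that $L\ge4/\zeta$. Call $j$ \emph{atypical} if $|p_j-1/L|>\zeta/L$. If $|M_j-L|\le\zeta L/4$, then $|1+M_j-L|\le\zeta L/2$, and $j$ is not atypical. By the Chernoff bound, each $j$ is therefore atypical with probability at most $2\psi$. Consider four events.
\begin{enumerate}
\item[$E_1$:] More than $\zeta\mu$ agents of $S\setminus\{i\}$ are atypical. The $M_j$ are dependent, but Markov's inequality gives $\Pr[E_1]\le2L\psi/\zeta$.
\item[$E_2$:] $E_1$ fails and $|A\triangle B|>4\zeta\mu$. Given a vector $Z$ for which $E_1$ fails, $|A\triangle B|$ is a sum of independent indicators with mean $\sum_j|p_j-1/L|\le2\zeta\mu$. So $\Pr[E_2]\le e^{-2\zeta\mu/3}\le\psi$.
\item[$E_3$:] $|B|<\mu/2$. As $|B|-1$ is binomial with mean $\mu$, we have $\Pr[E_3]\le e^{-\mu/8}\le\psi$.
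\item[$E_4$:] $E_3$ fails and $\ell_i(B)>\ell_i(S)+r_m(S)+\e\beta(S)/2$. Given $|B|=t\ge\mu/2\ge m$, the set $B$ is a uniformly random $t$-subset of $S$ containing $i$. Its expected loss is at most $\ell_i(S)+r_m(S)$. Lemma~\ref{lem:stable}(b) gives $\Pr[E_4]\le e^{-\e^2L/32}\le\psi$.
\end{enumerate}
If none of these occurs, then $|A\cap B|\ge\mu/2-4\zeta\mu\ge\mu/4$. By Lemma~\ref{lem:stable}(a),
\[
\ell_i(A)\le\ell_i(B)+16\zeta\beta(S)=\ell_i(B)+\e\beta(S)/2\le\lambda_i(S).
\]
Hence $\pi_S\le(2L/\zeta+3)\psi\le3L\psi/\zeta$.

\emph{Step 4: choosing an outcome.} Let $y=1/(\e\eta)\ge4$, so that $L\le2cy^3$. By~\eqref{eq:palm},
\[
\Pr[i\in X]\le\frac{4L^2\psi}{\zeta}\le512\,c^2\,y^{\,7-c/49152}\le\frac1y\le\frac\eta2
\]
when $c$ is a large enough absolute constant. So $|X|>\eta n$ with probability at most $1/2$.

Since $\sum_Sx_S|S|=n$, the expected number of copies of large sets is at most $Ln/(4Lm)\le k/4$. There are thus $k$ or more such copies with probability at most $1/4$. With positive probability, $|X|\le\eta n$ and there are at most $k-1$ such copies. In that case $C$ has at most $k$ clusters.
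\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_1=4c$, and apply Lemma~\ref{lem:round} with $\e/2$ and $\eta=1/k$. This gives the stated $L$ and $m$, and $|X|\le n/k\le m$. Let $|S|\ge\delta_Ln/k=5Lm$. Then $S'=S\setminus X$ has at least $4Lm$ members, so some $i\in S'$ has
\[
\ell_i(C(i))\le\ell_i(S')+r_m+\e\beta/2 .
\]
By Lemma~\ref{lem:stable}(a), $\ell_i(S')\le\ell_i(S)+\beta/(4L)\le\ell_i(S)+\e\beta/2$.
\end{proof}

The factor $\log k$ enters only through the choice $\eta=1/k$. If a fixed fraction $\eta$ of the agents may be barred from deviating, Lemma~\ref{lem:round} gives slack independent of $k$.

\begin{openq}
Does Theorem~\ref{thm:main} hold with $L$ depending only on $\e$?
\end{openq}

\subsection{Average Loss}

For the metric average loss, $\beta$ can be far larger than the losses of the agents in a coalition. We obtain a multiplicative bound by applying Lemma~\ref{lem:round} to the coalition without its outliers. Some slack is necessary here: with $\delta=1$, no factor below $(1+\sqrt3)/2$ can be guaranteed~\cite{CMS24}.

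\begin{corollary}\label{cor:metric}
For the metric average loss and every $\e\in(0,1]$, the $(1+\e,2\delta_L)$-core is non-empty for some $L=O(\e^{-4}\log(k/\e))$.
\end{corollary}

\begin{proof}
We have $\ell_i(T)-\ell_i(T\setminus\{j\})=(w(i,j)-\ell_i(T\setminus\{j\}))/|T|$, so $\beta(S)$ is at most the diameter of $S$. If $\bar w$ is the mean distance from $i$ to $S\setminus\{i\}$, a random $t$-subset of $S$ containing $i$ has expected loss $(1-1/t)\bar w\le\ell_i(S)$. So $r_m(S)=0$.

Let $\xi=\e/8$, and apply Lemma~\ref{lem:round} with accuracy $\xi^2$ and $\eta=1/k$. Let $|S|\ge2\delta_Ln/k=10Lm$ and $S_1=S\setminus X$. Since $|X|\le m$, we have $|S_1|\ge(1-\xi)|S|$. Choose $v\in S_1$ to minimize $\rho=\ell_v(S_1)$, and let
\[
S_2=\{j\in S_1:w(v,j)\le\rho/\xi\}.
\]
By Markov's inequality, $|S_2|\ge(1-\xi)|S_1|\ge4Lm$; if $\rho=0$, then simply $S_2=S_1$. The triangle inequality gives $\beta(S_2)\le2\rho/\xi$. So some $i\in S_2$ has $\ell_i(C(i))\le\ell_i(S_2)+2\xi\rho$. Using $\rho\le\ell_i(S_1)$ and $1$-sensitivity,
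\[
\ell_i(C(i))\le\Bigl(\frac1{1-\xi}+2\xi\Bigr)\ell_i(S_1)
\le\Bigl(\frac1{1-\xi}+2\xi\Bigr)\frac{\ell_i(S)}{1-\xi}\le(1+\e)\,\ell_i(S).\qedhere
\]
\end{proof}

\subsection{Learning Losses}

We now return to federated learning. In both settings below, a cluster's model is determined by its members, and an agent's loss is her own error under that model. Nothing is assumed about how the agents' data are related.

\paragraph{Strongly convex training.} Let $\Theta$ be a compact convex subset of a Euclidean space of any dimension. Agent $j$ has a differentiable training objective $F_j$ that is $\kappa$-strongly convex, with $\|\nabla F_j\|\le G$ on $\Theta$. Cluster $S$ learns the minimizer $\theta_S\in\Theta$ of $F_S=\frac1{|S|}\sum_{j\in S}F_j$. The loss of agent $i$ is $\ell_i(S)=R_i(\theta_S)$, where $R_i$ is any nonnegative $G$-Lipschitz function, such as her test error. With $F_j(\theta)=R_j(\theta)=\|\theta-z_j\|^2$, this is the squared distance from the point $z_i$ to the mean of its cluster, as in $k$-means.

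\begin{corollary}\label{cor:convex}
For strongly convex training and every $\e\in(0,1]$, the additive $(\e G^2/\kappa,\delta_L)$-core is non-empty for some $L=O(\e^{-2}\log(k/\e))$.
\end{corollary}

\begin{proof}
We use the standard stability argument for strongly convex objectives (cf.~\cite{BE02}). For clusters $S$ and $T$, let $\Delta=\theta_T-\theta_S$. Optimality gives $\langle\nabla F_T(\theta_T),\Delta\rangle\le0\le\langle\nabla F_S(\theta_S),\Delta\rangle$, and so
\[
\kappa\|\Delta\|^2\le\langle\nabla F_T(\theta_T)-\nabla F_T(\theta_S),\Delta\rangle\le\langle\nabla F_S(\theta_S)-\nabla F_T(\theta_S),\Delta\rangle .
\]
Let $\bar v_A$ denote the mean of the vectors $\nabla F_j(\theta_S)$ over $j\in A$. It follows that
\[
|\ell_i(T)-\ell_i(S)|\le\frac G\kappa\,\|\bar v_T-\bar v_S\|\qquad\text{for }i\in S\cap T.
\]
Removing one agent from a set $A$ moves $\bar v_A$ by at most $2G/|A|$. Hence $\beta\le2G^2/\kappa$.

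If $T$ is a random $t$-subset of $S$ containing $i$, with $t\ge2$, the variance bound for sampling without replacement gives $\E\|\bar v_{T\setminus\{i\}}-\bar v_{S\setminus\{i\}}\|\le G/\sqrt{t-1}$. So $\E\|\bar v_T-\bar v_S\|\le G/\sqrt{t-1}+4G/t\le5G/\sqrt t$, and $r_m\le5G^2/(\kappa\sqrt m)$ for $m\ge2$.

Apply Theorem~\ref{thm:main} with $\e/4$. Then $m\ge L\ge100/\e^2$, and each of the two error terms is at most $\e G^2/(2\kappa)$.
\end{proof}

\paragraph{Arbitrary learners with sampled participants.} Suppose that a cluster draws $q$ participants independently and uniformly from its members, and runs any learning algorithm on their data. If errors lie in $[0,1]$, the expected error of agent $i$ has the form $\ell_i(S)=\E[g_i(j_1,\dots,j_q)]$, where $g_i:N^q\to[0,1]$ and $j_1,\dots,j_q$ are the draws from $S$. We allow the functions $g_i$ to be arbitrary.

\begin{corollary}\label{cor:any}
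For these losses and every $\e\in(0,1]$, the additive $(\e,\delta_L)$-core is non-empty for some $L=O(q^2\e^{-2}\log(qk/\e))$.
\end{corollary}

\begin{proof}
The uniform distributions on $T$ and $T\setminus\{j\}$ have total variation distance $1/|T|$, so $\beta\le q$.

Let $T$ be a random $t$-subset of $S$ containing $i$, with $t>q$, and make $q$ draws from $T$. With probability at least $1-q(q+1)/(2t)\ge1-q^2/t$, the draws are distinct and avoid $i$. Given this event, they form a uniformly random tuple of distinct agents of $S\setminus\{i\}$. Both statements also hold for draws from $S$ itself. The two expected errors thus differ by at most $q^2/t$, and $r_m\le q^2/m$ for $m>q$.

Apply Theorem~\ref{thm:main} with $\e/(2q)$. Then $m\ge L\ge40q^2/\e^2$, and each error term is at most $\e/2$.
\end{proof}

The case $q=1$ includes all fractional hedonic games~\cite{ABB+19} with valuations in $[0,1]$, symmetric or not. Thus, for all $\e,\rho\in(0,1/2]$, every sufficiently large such game has a partition into $O(\rho^{-1}\e^{-2}\log(1/(\rho\e)))$ parts under which no coalition of at least $\rho n$ players can raise the utility of each member by more than $\e$.

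\section{Discussion}\label{sec:discussion}

Once deviating coalitions must be somewhat larger than $n/k$, proportional fairness in non-centroid clustering does not depend on a metric. A bound on the harm done by departures gives a constant approximation. If single agents have little influence and random subsamples serve their members about as well as the whole coalition, the approximation can be made arbitrarily good. Both conditions concern the learning procedure, and they can be verified without knowing how the agents' data are related.

The main task left open is computation. Both of our constructions range over exponentially many coalitions, and \sample{} relies on a fixed-point argument. It would be interesting to know which of the guarantees can be achieved efficiently. The constants in Theorem~\ref{thm:main} are also large, so it says little about small $k$. Finally, for the average of unbounded non-metric dissimilarities, we do not know whether the factor $e$ in Theorem~\ref{thm:constant} can be lowered with constant slack, or what the least slack is that permits a finite factor.

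\begin{thebibliography}{99}

\bibitem{SMS21}
F.~Sattler, K.-R.~M\"uller, and W.~Samek.
Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints.
\emph{IEEE Transactions on Neural Networks and Learning Systems}, 32(8), 2021.

\bibitem{CMS24}
I.~Caragiannis, E.~Micha, and N.~Shah.
Proportional fairness in non-centroid clustering.
In \emph{NeurIPS}, 2024. arXiv:2410.23273.

\bibitem{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
Proportionally fair clustering.
In \emph{ICML}, 2019.

\bibitem{BDKP25}
R.~Bredereck, E.~Deltl, L.~Kellerhals, and J.~Peters.
The core in max-loss non-centroid clustering can be empty.
arXiv:2511.19107, 2025.

\bibitem{CSY25}
B.~Cookson, N.~Shah, and Z.~Yu.
Unifying proportional fairness in centroid and non-centroid clustering.
In \emph{NeurIPS}, 2025. arXiv:2601.00447.

\bibitem{JMW20}
Z.~Jiang, K.~Munagala, and K.~Wang.
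Approximately stable committee selection.
In \emph{STOC}, 2020. arXiv:1910.14008.

\bibitem{ADK+08}
E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden.
The price of stability for network design with fair cost allocation.
\emph{SIAM Journal on Computing}, 38(4), 2008.

\bibitem{Alb09}
S.~Albers.
On the value of coordination in network design.
\emph{SIAM Journal on Computing}, 38(6), 2009.

\bibitem{Sca67}
H.~E.~Scarf.
The core of an $N$ person game.
\emph{Econometrica}, 35(1):50--69, 1967.

\bibitem{AF03}
R.~Aharoni and T.~Fleiner.
On a lemma of Scarf.
\emph{Journal of Combinatorial Theory, Series B}, 87(1):72--80, 2003.

\bibitem{NV18}
T.~Nguyen and R.~Vohra.
Near-feasible stable matchings with couples.
\emph{American Economic Review}, 108(11), 2018.

\bibitem{CDO26}
B.~Cookson, E.~Deltl, and Y.~Oh.
Optimally selecting representative agents from a metric space.
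arXiv:2608.29097, 2026.

\bibitem{Woo83}
M.~H.~Wooders.
The epsilon core of a large replica game.
\emph{Journal of Mathematical Economics}, 11(3), 1983.

\bibitem{KW03}
A.~Kovalenkov and M.~Wooders.
Approximate cores of games and economies with clubs.
\emph{Journal of Economic Theory}, 110(1), 2003.

\bibitem{CLK+22}
B.~R.~Chaudhury, L.~Li, M.~Kang, B.~Li, and R.~Mehta.
Fairness in federated learning via core-stability.
In \emph{NeurIPS}, 2022.

\bibitem{DK21}
K.~Donahue and J.~Kleinberg.
Model-sharing games: Analyzing federated learning under voluntary participation.
In \emph{AAAI}, 2021. arXiv:2010.00753.

\bibitem{Has26}
C.~Hasan.
Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach.
arXiv:2607.26788, 2026.

\bibitem{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

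\bibitem{ABB+19}
H.~Aziz, F.~Brandl, F.~Brandt, P.~Harrenstein, M.~Olsen, and D.~Peters.
Fractional hedonic games.
\emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

\end{thebibliography}

\end{document}
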